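# A Short Proof of the Huang–Wang Convergence Rates for Functional Single Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Wang (2022) showed that their local linear estimating equations for the functional single index model have a root converging at the minimax rates of functional linear regression. We give a short, self-contained proof of this theorem. It treats the same equations, under a subset of the original conditions on spectral decay, moments, smoothness, nondegeneracy and tuning parameters. One regularized norm yields the estimation and prediction rates together. A second norm, on functions of the index parameter, turns elementary bounds for the smoothing weights into uniform bounds for the estimating function. No convergence rate for the estimated link or its derivative is needed.

*Key words and phrases:* Contraction inequality, estimating equations, functional principal component analysis, local linear smoothing, single index models.

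## 1. Introduction

Regression on a functional predictor is best understood in the linear model, whose minimax rates are known (Hall and Horowitz (2007); Cai and Yuan (2012)). With an unknown link function, Chen, Hall and Müller (2011) obtained a polynomial rate. Huang and Wang (2022) recovered the linear-model rates by combining functional principal component analysis (FPCA) with estimating equations of the kind studied by Wang et al. (2010) and Cui, Härdle and Zhu (2011). Rates are also available for penalized least squares with Gaussian predictors (Balasubramanian, Müller and Sriperumbudur (2022)) and for functional sliced inverse regression (Chen et al. (2023)). Those results concern other estimators and other assumptions.

This paper reproves Theorem 1 of Huang and Wang (2022). Their article describes a proof that combines FPCA approximation lemmas, M-estimation in diverging dimension, and extensions of kernel and single index results to that setting. The details are in an online supplement that we have not been able to consult, so our comparison is with that description. We know of no other proof of the theorem.

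Our argument rests on three simplifications. First, we measure errors in the norm induced by $\Sigma+\lambda_p$, which reduces the eigenfunction perturbation to a single inequality. Second, we bound the weights in a norm that behaves well under products and Lipschitz maps, and to which a contraction inequality applies directly. One lemma then covers all nearby slopes, including observations in low-density regions and at the boundary. Third, given the predictors, the estimating function is a quadratic polynomial in the errors, and we bound its terms directly. We never differentiate the estimating function or derive rates for the estimated link.

Several ingredients are borrowed. The unit-norm truncation of the slope is due to Huang and Wang (2022). Locating a root by a sign condition on a sphere follows Portnoy (1984) and Wang (2011). The regularized norm is standard in ridge regression (Hsu, Kakade and Zhang (2014)), and the eigenfunction identity we use is classical (see Hall and Horowitz (2007)). Beyond textbook facts, we use only the contraction inequality of Maurer (2016) and the norm inequality behind Nemirovski's inequality (Dümbgen et al. (2010)). Both are stated where they are applied.

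Section 2 defines the estimator, Section 3 states the conditions and results, and Section 4 gives the proofs.

## 2. Methodology

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal I)$, where $\mathcal I$ is a compact interval. Operator norms are also denoted by $\|\cdot\|$, Hilbert–Schmidt norms by $\|\cdot\|_{\rm HS}$, and Euclidean norms by $|\cdot|$. For $x,y\in\mathbb R^n$, let $\langle x,y\rangle_n=x^Ty/n$ and $\|x\|_n^2=\langle x,x\rangle_n$, and let $x\circ y$ be the entrywise product.

### 2.1. Model and FPCA approximation

The observations $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, where
$$Y=\eta(U)+e,\qquad U=\langle X-\mu,\beta_0\rangle,\qquad \mu=\mathrm EX,\qquad \|\beta_0\|=1,$$
and $e$ is independent of $X$. The covariance operator $\Sigma$ of $X$ has decreasing eigenvalues $\lambda_j$ and an orthonormal basis of eigenfunctions $\phi_j$. Put $x_j=\langle X-\mu,\phi_j\rangle$ and $b_{0j}=\langle\beta_0,\phi_j\rangle$. We assume $b_{01}>0$. Any other fixed coordinate with a positive coefficient can take the role of the first.

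Let $\bar X$ and $\hat\Sigma=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$ be the sample mean and covariance. Let $(\hat\lambda_j,\hat\phi_j)$ be a complete ordered eigensystem of $\hat\Sigma$, with the usual sign convention $\langle\hat\phi_j,\phi_j\rangle\ge0$. For a cut-off $p$, put $\hat x_{ij}=\langle X_i-\bar X,\hat\phi_j\rangle$ and $\hat x_i=(\hat x_{i1},\dots,\hat x_{ip})^T$.

### 2.2. The truncated local linear weights

Let $K$ be a kernel, $K_l(u)=u^lK(u)$ and $\nu_2=\int K_2$. Let $h,h^*$ be bandwidths and $d=d_n>0$ a truncation level. For $t\in\mathbb R^n$, put
$$u_{ij}=\frac{t_j-t_i}{h},\qquad s_{li}=\frac1{nh}\sum_jK_l(u_{ij}),\qquad q_i=\max\{s_{0i}s_{2i}-s_{1i}^2,\ \nu_2d^2\},$$
and $\tau_i=(s_{0i}s_{2i}-s_{1i}^2)/q_i$. A star indicates that $h^*$ replaces $h$. The truncated estimators of $\eta(t_i)$ and $\eta'(t_i)$, defined in (2.14) and (2.15) of Huang and Wang (2022), are $(SY)_i$ and $(DY)_i$, where $Y=(Y_1,\dots,Y_n)^T$ and
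$$S_{ij}=\frac{s_{2i}K_0(u_{ij})-s_{1i}K_1(u_{ij})}{nh\,q_i},\qquad D_{ij}=\frac{s^*_{0i}K_1(u^*_{ij})-s^*_{1i}K_0(u^*_{ij})}{nh^{*2}\,q^*_i}.$$
Summing over $j$ gives
$$\sum_jS_{ij}=\tau_i,\quad \sum_jS_{ij}(t_j-t_i)=0,\quad \sum_jD_{ij}=0,\quad \sum_jD_{ij}(t_j-t_i)=\tau_i^*.\tag{2.1}$$

### 2.3. The estimating equations

Parametrize the unit vectors $b\in\mathbb R^p$ with $b_1>0$ by $\check b=(\hat\lambda_j^{1/2}b_j)_{j=2}^p$, and let $J=\partial b/\partial\check b$. With $S$ and $D$ evaluated at $t_i=\hat x_i^Tb$, equations (2.16) of Huang and Wang (2022) read
$$\sum_{i=1}^n\{(I-S)Y\}_i\,(DY)_i\,J^T\hat x_i=0.\tag{2.2}$$
A root $\hat b$ gives the estimator $\hat\beta=\sum_{j\le p}\hat b_j\hat\phi_j$.

## 3. Theoretical Properties

We keep the original numbering of the conditions and state only the parts that we use. The letters $c$ and $C$ denote positive constants.

**(A1)** For each $k\ge2$, $\sup_j\mathrm E x_j^{2k}/\lambda_j^k<\infty$. For some $\alpha_0>1$ and $\alpha_1>\alpha_0/2+1$, and all $j$,
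$$\lambda_j-\lambda_{j+1}\ge cj^{-\alpha_0-1},\qquad\lambda_j\le Cj^{-\alpha_0},\qquad|b_{0j}|\le Cj^{-\alpha_1}.$$

**(A2)** $p\asymp n^{1/(\alpha_0+2\alpha_1)}$.

Let $\tilde b_j=b_{0j}$ for $j<p$, and define $\tilde b_p$ by $\tilde b_p^2=\sum_{j\ge p}b_{0j}^2$ and $\tilde b_pb_{0p}\ge0$. Put $\tilde\beta=\sum_{j\le p}\tilde b_j\hat\phi_j$ and
$$\delta=(p/n)^{1/2},\qquad\|\gamma\|_\Sigma^2=\langle\Sigma\gamma,\gamma\rangle,\qquad\|\gamma\|_*^2=\|\gamma\|_\Sigma^2+\lambda_p\|\gamma\|^2 .$$

**Lemma 1.** *Under* (A1) *and* (A2)*, there is a constant $C$ such that, with probability tending to one,*
$$\|\hat\Sigma-\Sigma\|\le n^{-1/2}\log n,\qquad\|\bar X-\mu\|\le\delta,\qquad\|\tilde\beta-\beta_0\|_*\le C\delta .$$

The remaining conditions concern the smoother and the model.

**(A3)** $K$ is a symmetric Lipschitz probability density on $\mathbb R$ with support $[-1,1]$.

**(A4)** $nh^4/p\to0$, and for some $c>0$ each of the following is $O(n^{-c})$:
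$$\frac{n^{-(\alpha_1-1/2)/(\alpha_0+2\alpha_1)}}{h},\quad \sqrt n\,d,\quad\frac1{nhd},\quad\frac h{h^*},\quad\frac{h^{*2}}h,\quad\frac1{nhh^{*3}},\quad\frac{p^2}{nh^{*3}}.$$

**(A5)** $U$ has a density $f$ whose support is an interval $\mathcal U$, and $f$ is Lipschitz on $\mathcal U$. Moreover, $h^*|f'(u')|/\max\{f(u),d\}\to0$ uniformly over $u,u'\in\mathcal U$ such that $|u-u'|\le h^*$ and $f'(u')$ exists.

**(A6)** $\eta'$ and $\eta''$ are bounded on $\mathcal U$. The functions $u\mapsto\lambda_j^{-1/2}\mathrm E(x_j\mid U=u)$ are Lipschitz on $\{f>0\}$ with a common constant.

**(A7)** $\mathrm Ee=0$ and $\mathrm Ee^4<\infty$.

**(A8)** Let $Q(\gamma)=\mathrm E[\eta'(U)^2\,\mathrm{Var}(\langle X,\gamma\rangle\mid U)]$. For one choice of the sign, for every cut-off $p\ge2$ and every $v=(v_2,\dots,v_p)^T$,
$$Q\Big(\sum_{j=2}^p\lambda_j^{-1/2}v_j\big(\phi_j\pm b_{01}^{-1}\tilde b_j\phi_1\big)\Big)\ge c|v|^2 .$$

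With the plus sign, (A8) is the condition $\lambda_{\min}(V_p)\ge c$ as printed by Huang and Wang (2022). The minus sign corresponds to the Jacobian $J$, and our proof covers both. Their conditions therefore imply ours. We do not need their exponential tail bound for $f$, the polynomial rate in their (A5)(iii), or their restrictions on $nh^3/p$ and $p^3/(n^2hh^{*3}d)$. Condition (A4) holds, for example, with $h=n^{-1/4}$, $h^*=n^{-1/6}$ and $d=n^{-0.55}$.

Define
$$\mathcal B_p(n,C_1)=\Big\{b\in\mathbb R^p:\ |b|=1,\ \sum_{j\le p}\lambda_j(b_j-\tilde b_j)^2\le C_1p/n\Big\}.$$

**Theorem 1** (Huang and Wang (2022))**.** *Under* (A1)–(A8)*, there is a constant $C_1<\infty$ such that, with probability tending to one,* (2.2) *has a root $\hat b\in\mathcal B_p(n,C_1)$. The corresponding estimator satisfies*
$$\|\hat\beta-\beta_0\|^2=O_p\big(n^{-(2\alpha_1-1)/(\alpha_0+2\alpha_1)}\big)$$
*and*
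$$\mathrm E_X\big[\langle X-\bar X,\hat\beta\rangle-\langle X-\mu,\beta_0\rangle\big]^2=O_p\big(n^{-(\alpha_0+2\alpha_1-1)/(\alpha_0+2\alpha_1)}\big),$$
*where $\mathrm E_X$ averages over a new observation $X$ only.*

## 4. Proofs

By translation we may take $\mu=0$. We abbreviate "with probability tending to one" to w.h.p. Once an event has been shown to hold w.h.p., we work on it.

The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are nonrandom. They do not depend on $n$, on the indices, on the parameter $v$, or on the fixed radius $R$ introduced in Section 4.3. Inequalities are asserted for large $n$; how large, and the speed of the $o(\cdot)$ terms, may depend on $R$.

Conditions (A1) and (A2) give, for some $c>0$,
$$\lambda_j\asymp j^{-\alpha_0},\quad\sum_{j\le p}\frac{\tilde b_j^2}{\lambda_j}\le\sum_{j\ge1}\frac{b_{0j}^2}{\lambda_j}<\infty,\quad\delta^2\asymp\lambda_pp^{1-2\alpha_1},\quad\frac{p^{\alpha_0+1}}{\sqrt n}\lesssim n^{-c}.\tag{4.1}$$
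In particular, $\delta/\lambda_p\to0$ and $p\delta\to0$.

### 4.1. Proof of Lemma 1

Put $\Delta=\hat\Sigma-\Sigma=n^{-1}\sum_i(X_i\otimes X_i-\Sigma)-\bar X\otimes\bar X$. By (A1), $\mathrm E\|X\|^4<\infty$ and $\mathrm E(\|X\|^2x_j^2)\lesssim\lambda_j$. Computing variances gives
$$\mathrm E\|\bar X\|^2\lesssim n^{-1},\qquad\mathrm E\|\Delta\|\lesssim n^{-1/2},\qquad\mathrm E\|\Delta\phi_j\|\lesssim(\lambda_j/n)^{1/2}.$$
Markov's inequality yields the first two assertions, so $\|\Delta\|=o(\lambda_p/p)$ by (4.1). Together with Weyl's inequality $|\hat\lambda_k-\lambda_k|\le\|\Delta\|$, this shows that, for $j\le p$, $k\ne j$ and all $\gamma$,
$$\hat\lambda_j\asymp\lambda_j,\qquad|\hat\lambda_k-\lambda_j|\gtrsim\lambda_j/j,\qquad\langle(\hat\Sigma+\lambda_p)\gamma,\gamma\rangle\asymp\|\gamma\|_*^2.\tag{4.2}$$

Fix $j\le p$ and put $c_k=\langle\hat\phi_k,\phi_j\rangle$. Then $(\hat\lambda_k-\lambda_j)c_k=\langle\hat\phi_k,\Delta\phi_j\rangle$. Since $c_j\ge0$, we also have $(1-c_j)^2\le1-c_j^2=\sum_{k\ne j}c_k^2$. Hence, by (4.2),
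$$\|\hat\phi_j-\phi_j\|_*^2\lesssim\sum_{k\ne j}(\hat\lambda_k+\lambda_j)c_k^2\lesssim\frac{j^2}{\lambda_j}\sum_{k\ne j}(\hat\lambda_k-\lambda_j)^2c_k^2\le\frac{j^2}{\lambda_j}\|\Delta\phi_j\|^2 .$$
By the triangle inequality, $\|\sum_{j\le p}\tilde b_j(\hat\phi_j-\phi_j)\|_*$ is thus bounded by a variable with mean
$$O\Big(n^{-1/2}\Big\{\sum_{j<p}j^{1-\alpha_1}+p^{3/2-\alpha_1}\Big\}\Big)=o(\delta),$$
because $\alpha_1>3/2$.

The remaining part of $\tilde\beta-\beta_0$ is $\sum_{j\le p}\tilde b_j\phi_j-\beta_0$. It involves only the $\phi_j$ with $j\ge p$, and its norm is at most $2|\tilde b_p|$. Its squared $*$-norm is therefore at most $8\lambda_p\tilde b_p^2\lesssim\delta^2$. ∎

### 4.2. A norm and two maximal inequalities

Let $\mathbb B$ be the closed unit ball of $\mathbb R^{p-1}$. For $a:\mathbb B\to\mathbb R$, let $[a]$ be the infimum of $\|T\|_{\rm HS}$ over the matrices $T$ such that
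$$|a(v)-a(v')|\le|T(v-v')|\quad\text{for all }v,v'\in\mathbb B.$$
Put $N(a)=\sup_{\mathbb B}|a|+[a]$. The point of this definition is that a linear function has $[z^Tv]\le|z|$, with no dimension factor. A general $L$-Lipschitz function has $[a]\le L\sqrt p$, and every $a$ is $[a]$-Lipschitz.

Given nonzero matrices $T_k$, put $\rho_k=\|T_k\|_{\rm HS}$ and $\rho=\sum_k\rho_k$, and stack the matrices $(\rho/\rho_k)^{1/2}T_k$ into one matrix $T$. Then $\|T\|_{\rm HS}=\rho$, and $\sum_k|T_kx|\le|Tx|$ by the Cauchy–Schwarz inequality. Consequently, if $|a(v)-a(v')|\le\sum_kL_k|a_k(v)-a_k(v')|$, then $[a]\le\sum_kL_k[a_k]$. It follows that $N$ is a norm, and that
$$N(aa')\le N(a)N(a'),\qquad N\{\Psi(a_1,\dots,a_k)-\Psi(x)\}\le L\sum_lN(a_l-x_l)\tag{4.3}$$
whenever $\Psi$ is $L$-Lipschitz on a set containing $x$ and the range of $(a_1,\dots,a_k)$. We apply $N$ to vectors entrywise.

**Lemma 2.** *Let $e_1,\dots,e_n$ be independent, with mean zero and variance $\sigma^2$. Let $a_i$ and $A_{ij}$ be nonrandom functions on $\mathbb B$ with $N(a_i)<\infty$ and $N(A_{ij})\le\bar A_{ij}$. Then*

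(a) $\mathrm E\sup_{\mathbb B}|\langle e,a\rangle_n|\lesssim\sigma n^{-1/2}\|N(a)\|_n$;

(b) $\mathrm E\sup_{\mathbb B}|e^TAe|\lesssim\sigma^2\{\operatorname{tr}\bar A+p(\log n)\|\bar A\|_{\rm HS}\}$.

*Proof.* (a) The value at $v=0$ is controlled by its variance, so we may assume $a(0)=0$. By continuity, we may restrict $v$ to a countable dense set containing $0$.

Theorem 3 of Maurer (2016) states that if real functions $\psi_i$ and vector functions $\chi_i$ on a countable set satisfy $|\psi_i(v)-\psi_i(v')|\le|\chi_i(v)-\chi_i(v')|$, then
$$\mathrm E\sup\sum_i\epsilon_i\psi_i\le(\pi/2)^{1/2}\,\mathrm E\sup\sum_i\xi_i^T\chi_i .$$
Here the $\epsilon_i$ are independent random signs and the $\xi_i$ are independent standard normal vectors.

Let $T_i$ be any matrix admissible in the definition of $[a_i]$. Symmetrize, and apply this inequality given $e$, with $\psi_i=e_ia_i$ and $\chi_i(v)=e_iT_iv$. Since the process vanishes at $0$,
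$$\mathrm E\sup\Big|\sum_ie_ia_i\Big|\le4\,\mathrm E\sup\sum_i\epsilon_ie_ia_i\lesssim\mathrm E\Big|\sum_ie_iT_i^T\xi_i\Big|\le\sigma\Big(\sum_i\|T_i\|_{\rm HS}^2\Big)^{1/2}.$$

(b) The diagonal contributes at most $\sigma^2\operatorname{tr}\bar A$. By transposition, it remains to treat the terms with $j<i$. Take a $1/n$-net of $\mathbb B$ with $k\le(3n)^p$ points. Restricting $v$ to the net costs at most $n^{-1}\sum\bar A_{ij}\mathrm E|e_ie_j|\le\sigma^2\|\bar A\|_{\rm HS}$.

For $q\ge2$, the $q$-norm on $\mathbb R^k$ satisfies
$$|x+y|_q^2\le|x|_q^2+y^T\nabla|x|_q^2+(q-1)|y|_q^2$$
(Dümbgen et al. (2010, Lemma 2.1)). Along a martingale the middle term has mean zero. Taking $q=2+\log k$, we obtain for martingale differences $Z_i\in\mathbb R^k$ that
$$\mathrm E\Big|\sum_iZ_i\Big|_\infty^2\lesssim p(\log n)\sum_i\mathrm E|Z_i|_\infty^2.$$
Applying this first to the outer and then to the inner sum gives
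$$\mathrm E\max_{\rm net}\Big|\sum_ie_i\sum_{j<i}A_{ij}e_j\Big|^2\lesssim(p\log n)^2\sigma^4\|\bar A\|_{\rm HS}^2 .\qquad∎$$

### 4.3. Local coordinates

Let $\ell=n^\varepsilon$, where $\varepsilon>0$ is so small that
$$\frac{\delta\sqrt p}h+h^*+\sqrt n\,d+\frac1{nhd}+\frac1{nh^{*4}}+\frac{p^2}{nh^{*3}}\lesssim\ell^{-10}.\tag{4.4}$$
This is possible by (A4), because $\delta\sqrt p\lesssim p^{1/2-\alpha_1}$, $h^*=(h^{*2}/h)(h/h^*)$ and $h\le h^*$. Condition (A4) also gives $h^2=o(\delta)$. Put
$$\zeta_i=(\Sigma+\lambda_p)^{-1/2}X_i,\qquad F_i=\max\{f(U_i),d\},\qquad\omega_i=d/F_i\le1 .$$

We have $\sum_j\lambda_j/(\lambda_j+\lambda_p)\lesssim p$. By (A1) and Minkowski's inequality, each moment of $\|X_i\|$ and of $\|\zeta_i\|/\sqrt p$ is therefore bounded in $n$. Also, $\mathrm E(1\{|U_i|\le\ell\}/F_i)\le2\ell$. Markov's inequality shows that, w.h.p., for all $i$,
$$\|X_i\|\le\ell,\qquad\|\zeta_i\|^2+\mathrm E(\|\zeta_i\|^2\mid U_i)\le\ell^2p,\qquad\frac1n\sum_j\frac1{F_j}\le\ell^2 .\tag{4.5}$$
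In particular, $\|\omega\|_n^2\le n^{-1}\sum_i\omega_i\le\ell^2d$.

Fix $R\ge1$. For $v=(v_2,\dots,v_p)^T\in\mathbb B$, define
$$b_j(v)=\tilde b_j+R\delta\hat\lambda_j^{-1/2}v_j\quad(j\ge2),\qquad b_1(v)=\Big\{1-\sum_{j=2}^pb_j(v)^2\Big\}^{1/2},$$
and
$$\beta_v=\sum_{j\le p}b_j(v)\hat\phi_j,\qquad\gamma_v=\kappa(v)\hat\phi_1+\sum_{j=2}^p\hat\lambda_j^{-1/2}v_j\hat\phi_j,\qquad\kappa(v)=\frac{v^T\nabla b_1(v)}{R\delta}.$$
The coefficient vector of $\gamma_v$ is $Jv$. It is tangent to the unit sphere at $b(v)$, so $\langle\gamma_v,\beta_v\rangle=0$.

The map $v\mapsto(b_2,\dots,b_p)$ is affine, and its linear part has norm $O(R\delta\lambda_p^{-1/2})=o(1)$. Thus $b_1\to b_{01}$ uniformly on $\mathbb B$, and (4.1) gives
$$|\nabla b_1|=\frac{R\delta}{b_1}\Big(\sum_{j=2}^p\frac{b_j^2}{\hat\lambda_j}\Big)^{1/2}\lesssim R\delta\Big(1+\frac{R\delta}{\lambda_p}\Big)\lesssim R\delta,\qquad\|\nabla^2b_1\|\lesssim\frac{R^2\delta^2}{\lambda_p}=o(\delta).$$
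Hence $|\kappa|+|\nabla\kappa|\lesssim1$ and $\beta_v-\tilde\beta=R\delta\gamma_v+o(\delta)\hat\phi_1$. By Lemma 1 and (4.2),
$$\|\gamma_v\|_*\lesssim1,\qquad\|\beta_v-\beta_0-R\delta\gamma_v\|_*\lesssim\delta,\qquad\sum_{j\le p}\lambda_j\{b_j(v)-\tilde b_j\}^2\lesssim R^2\delta^2.\tag{4.6}$$

From now on,
$$t_i=\langle X_i-\bar X,\beta_v\rangle,\qquad r_i=t_i-U_i,\qquad w_i=\langle X_i-\bar X,\gamma_v\rangle,$$
so these quantities, and $S,D,\tau,\tau^*$, are functions of $v$. We claim that
$$\|w\|_n\lesssim1,\quad\|r-R\delta w\|_n\lesssim\delta,\quad N(w_i)\lesssim\ell\sqrt p,\quad N(r_i)\lesssim R\ell\delta\sqrt p\lesssim\ell^{-2}h.\tag{4.7}$$

For any $\gamma$, the vector $(\langle X_i-\bar X,\gamma\rangle)_i$ has empirical norm $O(\|\gamma\|_*)$ by (4.2), and entries $O(\ell\sqrt p\,\|\gamma\|_*)$ by (4.5). Since $r_i=\langle X_i-\bar X,\beta_v-\beta_0\rangle-\langle\bar X,\beta_0\rangle$, the first two bounds follow from (4.6). We also obtain $|r_i(0)|\lesssim\ell\delta\sqrt p$, and $|z_i|\lesssim\ell\sqrt p$ for $z_i=(\hat\lambda_j^{-1/2}\hat x_{ij})_{j=2}^p$. The last two bounds now follow from $|\hat x_{i1}|\le2\ell$ and
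$$w_i=z_i^Tv+\hat x_{i1}\kappa(v),\qquad r_i=r_i(0)+R\delta z_i^Tv+\hat x_{i1}\{b_1(v)-b_1(0)\}.$$

### 4.4. Bounds for the weights

Let $S^0$ and $\tau^0$ be the values of $S$ and $\tau$ at the true indices $t=(U_1,\dots,U_n)$. Put
$$M_{ij}=\frac{1\{|U_j-U_i|\le2h\}}{nhF_i},$$
and define $M^*$ in the same way with $h^*$.

**Lemma 3.** *Under* (A1)–(A5)*, the following hold w.h.p.*

(a) *The row sums, column sums and operator norms of $M$ and $M^*$ are $O(1)$. Moreover, $\|M\|_{\rm HS}^2\lesssim\ell^2/h$ and $\|M^*\|_{\rm HS}^2\lesssim\ell^2/h^*$.*

(b) $|S^0_{ij}|\lesssim M_{ij}$, $\ N(S_{ij}-S^0_{ij})\lesssim\ell^{-2}M_{ij}$, *and* $N(D_{ij})\lesssim M^*_{ij}/h^*$.

(c) $|1-\tau_i^0|+N(1-\tau_i)+N(1-\tau_i^*)\lesssim\omega_i$.

*Proof.* We give the argument for $h$; it is the same for $h^*$. Integrating (A5) over two steps of length at most $h^*$ shows that $|f(u')-f(u)|=o(\max\{f(u),d\})$, uniformly over $u,u'\in\mathcal U$ with $|u-u'|\le2h^*$.

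Let $k$ be $K_0$, $K_1$, $K_2$ or the indicator of $[-2,2]$. Put $\mathcal U_i=(\mathcal U-U_i)/h$ and $\theta_i=f(U_i)/F_i$. Given $U_i$, the variables $k\{(U_j-U_i)/h\}$, $j\ne i$, are independent and bounded. They have mean $hF_i\{\theta_i\int_{\mathcal U_i}k+o(1)\}$ and variance $O(hF_i)$. Since $nhF_i\ge nhd\gtrsim\ell^{10}$, Bernstein's inequality and a union bound give, w.h.p. and uniformly in $i$,
$$\frac1{nhF_i}\sum_jk\Big(\frac{U_j-U_i}h\Big)=\theta_i\int_{\mathcal U_i}k+o(1).\tag{4.8}$$

Taking the indicator in (4.8) bounds the row sums of $M$, and $M_{ij}\le2M_{ji}$ then bounds the column sums. Schur's test bounds the operator norm. Finally, $\|M\|_{\rm HS}^2\lesssim\sum_i(nhF_i)^{-1}\le\ell^2/h$. This proves (a).

By (4.7), $K_l(u_{ij})$ vanishes on $\mathbb B$ if $M_{ij}=0$. Otherwise, by (4.3), it differs from its value at $t=U$ by $O(\ell^{-2})$ in the norm $N$. Summing over $j$ shows that $\bar s_l=s_{li}/F_i$ also differs from its value at $t=U$ by $O(\ell^{-2})$ in that norm.

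For large $n$, the set $\mathcal U_i$ contains $[0,1]$ or $[-1,0]$. The matrix $(\int_{\mathcal U_i}K_{l+l'})_{l,l'=0,1}$ therefore dominates the positive definite moment matrix of one half of $K$, and its determinant is at least a constant $c_K>0$. By (4.8), both at $t=U$ and throughout $\mathbb B$,
$$\bar s_0\bar s_2-\bar s_1^2\ge c_K\theta_i^2-o(1).$$
As $\max(\theta_i,\omega_i)=1$, we conclude that
$$\bar q:=q_i/F_i^2=\max\{\bar s_0\bar s_2-\bar s_1^2,\ \nu_2\omega_i^2\}\gtrsim1 .$$
Thus
$$nhF_iS_{ij}=\frac{\bar s_2K_0(u_{ij})-\bar s_1K_1(u_{ij})}{\bar q}\qquad\text{and}\qquad\tau_i=\frac{\bar s_0\bar s_2-\bar s_1^2}{\bar q}$$
are bounded, uniformly Lipschitz functions of the bounded arguments $\bar s_l$ and $K_l(u_{ij})$. The same holds for $nh^{*2}F_iD_{ij}$, with starred arguments. Now (4.3) gives (b), and shows that the left side of (c) is $O(1)$.

If $\omega_i$ is below a sufficiently small constant, then $\theta_i=1$ and the first entry attains the maximum defining $\bar q$. In that case the left side of (c) is zero. This proves (c). ∎

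### 4.5. Proof of Theorem 1

Let $nG(v)$ be the left side of (2.2) at $b=b(v)$. The map $G$ is continuous on $\mathbb B$, and
$$v^TG(v)=\langle(I-S)Y,\ w\circ DY\rangle_n .$$
We show that, for a large fixed $R$, this is negative on the whole unit sphere w.h.p.

*Step 1: Decomposition.* Put $m_i=\eta(U_i)$ and $g_i=\eta'(U_i)$, so that $|m_i|\lesssim\ell$ and $|g_i|\lesssim1$. By Taylor's theorem,
$$m_j-m_i=g_i(t_j-t_i)-g_i(r_j-r_i)+O\{(U_j-U_i)^2\},$$
where the remainder does not depend on $v$. Multiply by the weights, sum over $j$, and use (2.1). With remainders measured in $N$,
$$\{(I-S)m\}_i=-g_i\{(I-S)r\}_i+(1-\tau_i)(m_i+g_ir_i)+O(h^2),$$
$$(Dm)_i=\tau_i^*g_i-g_i(Dr)_i+O(h^*).$$
Lemma 3 and (4.7) then give
$$N\big(\{(I-S)m\}_i+g_i\{(I-S)r\}_i\big)\lesssim\ell\omega_i+h^2,\qquad N\{(Dm)_i-g_i\}\lesssim\omega_i+\ell^{-2}.\tag{4.9}$$

Substituting $Y=m+e$, we obtain
$$v^TG(v)=\langle(I-S)m,w\circ Dm\rangle_n+\langle e,(I-S^0)^T(w\circ g)\rangle_n+\langle e,a\rangle_n+\frac{e^TAe}n,\tag{4.10}$$
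where $A=(I-S)^T\operatorname{diag}(w)D$ and
$$a=(S^0-S)^T(w\circ g)+(I-S)^T\{w\circ(Dm-g)\}+D^T\{w\circ(I-S)m\}.$$

*Step 2: The terms containing the errors.* All events used so far depend only on $X_1,\dots,X_n$. In this step we condition on these variables.

The vectors $(I-S^0)^T(w\circ g)$, $v\in\mathbb B$, have empirical norm $O(1)$ and lie in a fixed subspace of dimension at most $p$. Let $\Pi$ be the orthogonal projection onto it. By (A7), $e^T\Pi e$ has mean $O(p)$ and variance $O(\|\Pi\|_{\rm HS}^2)=O(p)$. Since $p\to\infty$, Chebyshev's inequality gives $\|\Pi e\|_n\lesssim\delta$ w.h.p. So the second term of (4.10) is $O(\delta)$, uniformly in $v$.

By (4.7) and (4.9), $N(\{(I-S)m\}_i)\lesssim\ell\omega_i+\ell^{-2}h$. Hence (4.3) and Lemma 3 give
$$\|N(a)\|_n\lesssim\ell\sqrt p\,\Big(\ell^{-2}+\|\omega\|_n+\frac{\ell\|\omega\|_n+\ell^{-2}h}{h^*}\Big)\lesssim\frac{\sqrt p}\ell,$$
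because $\ell\|\omega\|_n/h^*\le\ell^2(\sqrt n\,d)^{1/2}(nh^{*4})^{-1/4}\lesssim\ell^{-2}$. By Lemma 2(a), the third term of (4.10) is $o_p(\delta)$, uniformly in $v$.

For the fourth term, we may take $\bar A=C(\ell\sqrt p/h^*)(I+M)^TM^*$. Lemma 3(a) and (4.5) give
$$\operatorname{tr}\{(I+M)^TM^*\}\lesssim\sum_i\frac1{nh^*F_i}\le\frac{\ell^2}{h^*},\qquad\|(I+M)^TM^*\|_{\rm HS}\lesssim\frac\ell{\sqrt{h^*}}.$$
By Lemma 2(b) and (4.4),
$$\mathrm E\sup_{\mathbb B}\frac{|e^TAe|}n\lesssim\delta\Big\{\frac{\ell^3}{(nh^{*4})^{1/2}}+\ell^2(\log n)\Big(\frac{p^2}{nh^{*3}}\Big)^{1/2}\Big\}=o(\delta).$$

*Step 3: The leading term.* In the first term of (4.10), replace $(I-S)m$ by $-g\circ(I-S)r$. By (4.7) and (4.9), the error is at most of order
$$\ell^2\sqrt p\;n^{-1}\sum_i\omega_i+h^2\le\ell^4\sqrt n\,d\,\delta+h^2=o(\delta).$$
Replacing $r$ by $R\delta w$ then costs $O(\delta)$. Put $y_i=\langle X_i,\gamma_v\rangle$. Each of
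$$\|w\circ(Dm-g)\|_n\lesssim\ell^{-2}+\ell^2\sqrt{pd},\qquad\|S-S^0\|\lesssim\ell^{-2},\qquad\|w-y\|_n\lesssim\delta\lambda_p^{-1/2}$$
tends to zero. The first term of (4.10) therefore equals
$$-R\delta\big\{\langle g\circ(I-S^0)y,\ g\circ y\rangle_n+o(1)\big\}+O(\delta).\tag{4.11}$$

Write $y_i=\langle\zeta_i,\psi\rangle$, where $\psi=(\Sigma+\lambda_p)^{1/2}\gamma_v$ has norm $O(1)$. With $\bar\zeta_i=\mathrm E(\zeta_i\mid U_i)$,
$$\sum_jS^0_{ij}\zeta_j-\bar\zeta_i=\sum_jS^0_{ij}(\zeta_j-\bar\zeta_j)+\sum_jS^0_{ij}(\bar\zeta_j-\bar\zeta_i)-(1-\tau_i^0)\bar\zeta_i .$$
Nothing in this identity depends on $v$. Consider the average over $i$ of the squared norm of each term on the right.

- For the first term, the conditional mean given $U_1,\dots,U_n$ is at most $n^{-1}\|S^0\|_{\rm HS}^2\max_j\mathrm E(\|\zeta_j\|^2\mid U_j)$, which is $O(\ell^4\delta^2/h)$ w.h.p.
- For the second, (A6) gives $\|\bar\zeta_j-\bar\zeta_i\|^2\lesssim p(U_j-U_i)^2$, so the average is $O(ph^2)=o(p\delta)$.
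- For the third, Lemma 3(c) and (4.5) give the bound $O(\ell^4pd)$.

All three bounds tend to zero. We may thus replace $(S^0y)_i$ by $\langle\bar\zeta_i,\psi\rangle$ in the inner product in (4.11), with an error that is $o_p(1)$ uniformly in $v$.

The result is the quadratic form at $\psi$ of the operator $n^{-1}\sum_ig_i^2(\zeta_i-\bar\zeta_i)\otimes\zeta_i$. Since $\mathrm E\|\zeta_i\|^4\lesssim p^2$, this operator differs from its mean by $O_p(p/\sqrt n)=o_p(1)$ in Hilbert–Schmidt norm. The quadratic form of the mean at $\psi$ is $Q(\gamma_v)$. Combining this with Step 2, we find a constant $C_0$, independent of $R$, such that w.h.p.
$$v^TG(v)\le\delta\{C_0-R\,Q(\gamma_v)\}\quad\text{for all }v\in\mathbb B.\tag{4.12}$$

*Step 4: A lower bound for $Q$.* We claim that, for all $\gamma\in L^2(\mathcal I)$,
$$\|\gamma\|_\Sigma\lesssim Q(\gamma)^{1/2}+|\langle\gamma,\beta_0\rangle|.\tag{4.13}$$

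Let $P_k$ be the projection onto the span of $\phi_1,\dots,\phi_k$. By (4.1), the argument of $Q$ in (A8) has $\Sigma$-norm $O(|v|)$. Hence $Q\ge c\|\cdot\|_\Sigma^2$ on a hyperplane of the range of $P_k$, for every $k\ge2$. This hyperplane contains $P_k(\rho_k\gamma+\rho_k'\beta_0)$ for some unit vector $(\rho_k,\rho_k')\in\mathbb R^2$. Let $(\rho,\rho')$ be a limit point of these vectors. Since $Q$ is continuous and is unchanged by adding multiples of $\beta_0$,
$$\rho^2Q(\gamma)\ge c\|\rho\gamma+\rho'\beta_0\|_\Sigma^2 .$$
This forces $\rho\ne0$, so $\|\gamma+s\beta_0\|_\Sigma^2\lesssim Q(\gamma)$ with $s=\rho'/\rho$. By the Cauchy–Schwarz inequality and (4.1),
$$|s+\langle\gamma,\beta_0\rangle|=|\langle\gamma+s\beta_0,\beta_0\rangle|\lesssim\|\gamma+s\beta_0\|_\Sigma .$$
The triangle inequality now gives (4.13).

If $|v|=1$, then $\|\gamma_v\|_\Sigma^2\ge\langle\hat\Sigma\gamma_v,\gamma_v\rangle-\|\Delta\|\|\gamma_v\|^2\ge1-o(1)$. By (4.6),
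$$|\langle\gamma_v,\beta_0\rangle|=|\langle\gamma_v,\beta_0-\beta_v\rangle|\lesssim R\delta/\lambda_p\to0 .$$
Thus $Q(\gamma_v)\ge c_0$ on the unit sphere, for a constant $c_0>0$ independent of $R$.

*Step 5: Conclusion.* Fix $R>\max(1,C_0/c_0)$. By (4.12), w.h.p. $v^TG(v)<0$ whenever $|v|=1$. If $G$ had no zero in $\mathbb B$, Brouwer's theorem would give a fixed point $v$ of $G/|G|$. Then $|v|=1$ and $v^TG(v)=|G(v)|>0$, a contradiction.

Let $\hat v$ be the lexicographically smallest zero of $G$ in $\mathbb B$, and put $\hat b=b(\hat v)$. By (4.6), $\hat b\in\mathcal B_p(n,C_1)$ for a fixed $C_1$, and $\|\hat\beta-\beta_0\|_*\lesssim R\delta$. Consequently,
$$\|\hat\beta-\beta_0\|^2\lesssim R^2\delta^2/\lambda_p\asymp R^2p^{\alpha_0+1}/n$$
and
$$\mathrm E_X\big[\langle X-\bar X,\hat\beta\rangle-\langle X,\beta_0\rangle\big]^2=\|\hat\beta-\beta_0\|_\Sigma^2+\langle\bar X,\hat\beta\rangle^2\lesssim R^2p/n .$$
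By (A2), these are the asserted rates. ∎
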